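# VARIATION OF REGULARIZATION PATHS FOR ZEROS OF m-ACCRETIVE OPERATORS IN $L^p$ SPACES, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real $L^p$ space with $1<p<\infty$ and $p\ne2$. We prove that the prox-Tikhonov path associated with an m-accretive operator having a zero and a $k$-contraction of $E$ has finite $\nu$-variation, where $\nu$ depends only on $p$ and $k$. In particular, the number of its $\varepsilon$-fluctuations is polynomial in $1/\varepsilon$. The same holds for the prox-Tikhonov iterates with a constant step and weights $n^{-a}$, $0<a<1$. For the images of a point under the sunny nonexpansive retractions onto nested zero sets with a common point, we show that the best variation exponent is $\max\{p,p/(p-1)\}$. These images converge almost everywhere if $p>2$, and may fail to do so if $p<2$.

*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25, 46E30.

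*Key words and phrases.* Accretive operator, prox-Tikhonov method, resolvent, variation, fluctuation bound, sunny nonexpansive retraction.

## 1. Introduction

Let $E=L^p(\Omega)$ be a real Lebesgue space over an arbitrary measure space, where $1<p<\infty$. Put $p'=p/(p-1)$ and $j(t)=|t|^{p-1}\operatorname{sign}t$. The duality mapping of $E$ with gauge $t^{p-1}$ is $\mathcal Jx=j\circ x$. An operator $A\subset E\times E$ is *accretive* when
$$\langle a-b,\mathcal J(x-y)\rangle\ge0\quad\text{for all }(x,a),(y,b)\in A,$$
and *m-accretive* when, in addition, $I+\lambda A$ is onto for all $\lambda>0$. In that case $A$ has a closed graph, and the resolvents $J^A_\lambda=(I+\lambda A)^{-1}$ are nonexpansive on $E$.

We are concerned with the problem
$$\text{(P)}\qquad\text{find }z\in E\text{ with }0\in Az.$$
Lehdili and Moudafi [13] approached it in Hilbert spaces by combining proximal steps with Tikhonov regularization. Sahu and Yao [18] used a $k$-contraction $f$, that is, a $k$-Lipschitz mapping with $0\le k<1$, and studied in Banach spaces the algorithm
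$$x_{n+1}=J^A_{r_n}(\alpha_nfx_n+(1-\alpha_n)x_n).\tag{1.1}$$
Its $n$th step has the fixed point $v(r_n/\alpha_n)$, where the *path* $v$ is defined by
$$v(\lambda)=J^A_\lambda fv(\lambda),\qquad\lambda>0.\tag{1.2}$$
For $f\equiv u$ this is the Tikhonov path $J^A_\lambda u$, whose convergence in uniformly smooth spaces is due to Reich [16]. Jung [9] established strong convergence of (1.2), and of (1.1) under control conditions, in reflexive spaces with a weakly continuous duality mapping. The standard examples of such spaces are the spaces $\ell^p$.

This convergence can be arbitrarily slow. One may still ask how much the path can oscillate on its way to the limit. For a function $x$ from a subset of $\mathbb R$ to a normed space and $\nu\ge1$, put
$$V_\nu(x)=\sup_{t_0<\dots<t_N}\Big(\sum_{i=1}^N\|x(t_i)-x(t_{i-1})\|^\nu\Big)^{1/\nu}.$$
The number $N_\varepsilon(x)$ of *$\varepsilon$-fluctuations* is the supremum of those $N$ for which there are $t_1<t_1'\le t_2<\dots\le t_N<t_N'$ with $\|x(t_i')-x(t_i)\|\ge\varepsilon$ for all $i$. Clearly $N_\varepsilon(x)\le(V_\nu(x)/\varepsilon)^\nu$.

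In a Hilbert space the Tikhonov path has finite $2$-variation. The argument goes back to Halpern [8] (see also [10]) and rests on the inequality
$$\|J^A_\lambda u-J^A_\mu u\|^2\le\|u-J^A_\lambda u\|^2-\|u-J^A_\mu u\|^2,\qquad\mu<\lambda.$$
For uniformly convex and uniformly smooth spaces, Kohlenbach and Sipoş [12] and Sipoş [19] obtained rates of metastability, and Kohlenbach and Pinto [11] transferred such rates to contractions $f$. A rate of metastability is weaker information than a fluctuation bound. Avigad and Rute [1] discuss this difference and prove variation inequalities for ergodic averages of *linear* operators. We know of no earlier variation inequality for the paths of general nonlinear m-accretive operators in $\ell^p$, $p\ne2$.

In this paper, for $p\neq2$, we prove
$$V_\nu(v)\le C\|fz-z\|,\qquad z\in A^{-1}0,$$
for every m-accretive $A$ and every $k$-contraction $f:E\to E$, with $\nu$ and $C$ depending only on $p$ and $k$ (Theorem 3.3). The exponent cannot be smaller than
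$$p^*=\max\{p,p'\},$$
but we do not determine its best value. For the limits of Tikhonov paths of operators with nested zero sets, we show that $p^*$ is the exact exponent (Theorems 3.1 and 3.5).

The proofs have two ingredients. First, approximate zeros of $A$ are quantitatively stable under all monotone pointwise operations that commute with affine maps of $\mathbb R$. Second, such operations provide test points for which the accretivity inequalities telescope, although $\mathcal J$ is not linear.

## 2. Preliminaries and lemmas

From now on $p\ne2$, and
$$\sigma=\min\{1,p-1\},\qquad\bar p=\max\{p,2\}.$$
Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $p$. We use the standard inequalities
$$\|\mathcal Jx-\mathcal Jy\|_{p'}\le C\|x-y\|^\sigma(\|x\|+\|y\|)^{p-1-\sigma},\tag{2.1}$$
$$\langle x-y,\mathcal Jx-\mathcal Jy\rangle\ge c\|x-y\|^{\bar p}(\|x\|+\|y\|)^{p-\bar p},\tag{2.2}$$
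for $x\neq y$. They follow from their scalar versions and Hölder's inequality.

**Lemma 2.1** ([16]). *Let $A$ be m-accretive on $E$ with $A^{-1}0\ne\emptyset$, and let $u\in E$. Then $Q_Au=\lim_{\lambda\to\infty}J^A_\lambda u$ exists. It is the only $q\in A^{-1}0$ such that*
$$\langle q-u,\mathcal J(q-y)\rangle\le0\quad\text{for all }y\in A^{-1}0.$$

The mapping $Q_A$ is the sunny nonexpansive retraction onto $A^{-1}0$.

We call $\Phi:\mathbb R^n\to\mathbb R$ a *mean* if it is nondecreasing in each variable and
$$\Phi(a\xi+b\mathbf 1)=a\Phi(\xi)+b\quad\text{for all }a,b\in\mathbb R,$$
where $\mathbf 1=(1,\dots,1)$. A mean lies between the smallest and the largest of its arguments and is $1$-Lipschitz for $\|\cdot\|_\infty$. Compositions of means are means. We apply means to elements of $E$ pointwise.

The median of three numbers, denoted by $\operatorname{med}$, is a mean. So is, for a probability vector $\theta\in\mathbb R^3$, the root $y=\beta_\theta(\xi_1,\xi_2,\xi_3)$ of
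$$\sum_{i=1}^3\theta_i\,j(y-\xi_i)=0.$$
The choices with $\theta_3=0$ give all convex combinations of $\xi_1$ and $\xi_2$.

The coordinate functions are called *terms of depth $0$*. If $T_1,T_2,T_3$ are terms of depth at most $d$, then $\beta_\theta(T_1,T_2,T_3)$ is a *term of depth at most $d+1$*.

**Lemma 2.2.** *For $0<\tau\le1/2$ there is a term $m$ of depth at most $C\log^2(1/\tau)$ such that $|m(\xi)-\operatorname{med}\xi|\le\tau\|\xi\|_\infty$ on $\mathbb R^3$.*

*Proof.* Let $e_1,e_2,e_3$ be the unit vectors, and put $\gamma(m)=\max_im(e_i)$ for a mean $m$ of three variables. If $\xi_i$ is a largest coordinate of $\xi$, then
$$\xi\le(\operatorname{med}\xi)\mathbf 1+(\xi_i-\operatorname{med}\xi)e_i.$$
Using this for $\xi$ and for $-\xi$, we get
$$|m(\xi)-\operatorname{med}\xi|\le2\gamma(m)\|\xi\|_\infty.\tag{2.3}$$

**Step 1.** We find a term $m_0$ with $\gamma(m_0)\le1/12$.

Call a closed subset of $\mathbb R^3$ *stable* if it is closed under every $\beta_\theta$, applied coordinatewise. Stable sets are convex. Stability is preserved by translations, by invertible diagonal maps, and by taking closures of increasing unions. The smallest stable set $K$ containing $e_1,e_2,e_3$ is the closure of
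$$\{(T(e_1),T(e_2),T(e_3)):T\text{ is a term}\}.$$
So it suffices to prove that $0\in K$.

Let $\theta$ have equal weights. Applied to $e_1,e_2,e_3$, the operation $\beta_\theta$ gives $a\mathbf 1$, where $a=(1+2^{1/(p-1)})^{-1}$. Applied to the three midpoints of these vectors, it gives $\frac12(1-a)\mathbf 1$. Since $p\neq2$, we have $a\ne1/3$, and so one of these two points lies outside
$$H=\{\xi:\xi_1+\xi_2+\xi_3\ge1\}.$$
Hence $H$ is not stable, and $K$ has nonempty interior.

A convex body is the intersection of its supporting half-spaces at those boundary points where the supporting plane is unique [17, Theorem 18.8]. If $0\notin K$, there are therefore such a point $x$ and a normal vector $b$ with $b\cdot\xi\ge b\cdot x>0$ for all $\xi\in K$. In particular, $b_i=b\cdot e_i>0$ for all $i$. The closure of $\bigcup_{l\ge1}l(K-x)$ is $\{\xi:b\cdot\xi\ge0\}$, so this half-space is stable. A diagonal map and a translation carry it onto $H$, a contradiction.

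**Step 2.** We improve a given term $m$ with $\gamma=\gamma(m)$. Define
$$w=m(\xi_1,\xi_2,\xi_3),$$
$$P_1=m(w,\xi_2,\xi_3),\quad P_2=m(\xi_1,w,\xi_3),\quad P_3=m(\xi_1,\xi_2,w),$$
$$R_1=m(\xi_1,P_2,P_3),\quad R_2=m(P_1,\xi_2,P_3),\quad R_3=m(P_1,P_2,\xi_3),$$
and $m'=m(R_1,R_2,R_3)$. If two arguments of $m$ are at most $a\geq0$ and the third is at most $b\geq0$, then its value is at most $a+\gamma b$. At $\xi=e_1$ this gives in turn
$$w\le\gamma;\qquad P_1\le\gamma^2,\quad P_2,P_3\le2\gamma;\qquad R_1\le3\gamma,\quad R_2,R_3\le3\gamma^2;\qquad m'\le6\gamma^2.$$
The points $e_2$ and $e_3$ are treated in the same way. Thus $\gamma(m')\le6\gamma^2$, while the depth has been multiplied by at most $4$.

Starting from $m_0$, we obtain terms $m_l$ of depth at most $C4^l$ with $6\gamma(m_l)\le2^{-2^l}$. Take the least $l\ge0$ with $2^l\ge\log_2(1/\tau)$ and use (2.3). □

The next proof uses the majority interpolation argument of Baker and Pixley [2].

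**Lemma 2.3.** *Let $n\ge2$ and $0<\tau\le1/2$. For every mean $\Phi$ on $\mathbb R^n$ there is a term $T$ of depth at most $Cn\log^3(n/\tau)$ such that $|\Phi(\xi)-T(\xi)|\le\tau\|\xi\|_\infty$ on $\mathbb R^n$.*

*Proof.* Let $\xi,\xi'\in\mathbb R^n$. If $a\xi_i+a'\xi_i'\le b$ for all $i$, then $a\xi\le b\mathbf 1-a'\xi'$, and hence $a\Phi(\xi)+a'\Phi(\xi')\le b$. Thus $(\Phi(\xi),\Phi(\xi'))$ lies in the convex hull of the points $(\xi_i,\xi_i')$. In other words, on any two given points $\Phi$ agrees with a convex combination of the coordinates. Such a combination is a term of depth at most $n$.

Let $S$ be a finite set with at least three points, and split it into three parts that are as equal as possible. The union of any two parts has at most $\frac45|S|$ points. If three functions agree with $\Phi$ on the three unions respectively, then their median agrees with $\Phi$ on $S$.

Apply this recursively to a $\tau$-net $S$ of $[-1,1]^n$ for $\|\cdot\|_\infty$, with $|S|\le(2/\tau)^n$. We obtain a mean $\Psi$ that agrees with $\Phi$ on $S$ and is built from convex combinations by at most $d$ layers of medians, where $1\le d\le Cn\log(1/\tau)$. Both means are $1$-Lipschitz, so $|\Phi-\Psi|\le2\tau$ on the cube.

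Replace every median by the term of Lemma 2.2 with accuracy $\tau/d$. On the cube each layer adds an error of at most $\tau/d$. The resulting term has depth at most $n+Cd\log^2(d/\tau)$ and is within $3\tau$ of $\Phi$. Now replace $\tau$ by $\tau/3$ and use homogeneity. □

For an m-accretive operator $A$, put
$$\rho_\lambda(x)=\inf\{\|x-w\|+\lambda\|a\|:(w,a)\in A\}.$$
This quantity is nondecreasing in $\lambda$ and $1$-Lipschitz in $x$.

**Lemma 2.4.** *There is $C_0=C_0(p)$ with the following property. Let $A$ be m-accretive, let $\Phi$ be a mean of $n\ge2$ variables, and let $\lambda>0$ and $0<\delta\le1/2$. If $(x_i,a_i)\in A$ satisfy*
$$\|x_i\|\le1,\qquad\lambda\|a_i\|\le\exp\big(-C_0n^2\log^6(n/\delta)\big)\qquad(1\le i\le n),$$
*then $\rho_\lambda(\Phi(x_1,\dots,x_n))<\delta$. In particular, $A^{-1}0$ is closed under all means.*

*Proof.* **Step 1.** We show that there is $C_1\ge2$ such that, if $\|y_i\|\le1$ and $\rho_t(y_i)<\eta\le1$ for $i=1,2,3$, then
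$$\rho_\mu(\beta_\theta(y_1,y_2,y_3))<C_1\eta,\qquad\text{where }\mu=t\eta^{\bar p-1}.\tag{2.4}$$

Choose $(w_i,b_i)\in A$ with $\|y_i-w_i\|+t\|b_i\|<\eta$. Put $z=\beta_\theta(w_1,w_2,w_3)$ and $w=J^A_\mu z$. Then
$$\|z-\beta_\theta(y_1,y_2,y_3)\|\le3\eta,\qquad\|z-w_i\|\le8,\qquad\mu\|b_i\|\le\eta^{\bar p}.$$
Since $w_i=J^A_\mu(w_i+\mu b_i)$, we also have $\|w-w_i\|\le9$. Accretivity gives
$$\langle w-z,\mathcal J(w-w_i)\rangle\le\mu\|b_i\|\,9^{p-1}.$$
Using $\sum_i\theta_i\mathcal J(z-w_i)=0$ and (2.2), we obtain
$$c\|w-z\|^{\bar p}\le\sum_i\theta_i\langle w-z,\mathcal J(w-w_i)-\mathcal J(z-w_i)\rangle\le9^{p-1}\eta^{\bar p}.$$
Finally, $(w,(z-w)/\mu)\in A$, so $\rho_\mu(z)\le2\|w-z\|$. This proves (2.4).

**Step 2.** Replacing the graph $A$ by $\frac1nA=\{(x/n,a/n):(x,a)\in A\}$, we may assume that $\|x_i\|\le1/n$, and we must then prove the bound $2\tau$, where $\tau=\delta/(2n)$. Now $\|\max_i|x_i|\|\le1$, so every term in $x=(x_1,\dots,x_n)$ has norm at most $1$. Lemma 2.3 provides a term $T$ of depth at most $d$, with $1\le d\le Cn\log^3(n/\delta)$, such that $\|\Phi(x)-T(x)\|\le\tau$.

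Put $\eta=\tau C_1^{-d}$ and $t_l=\lambda\eta^{-(\bar p-1)(d-l)}$ for $0\le l\le d$. We have $\bar pd\log(1/\eta)\le Cn^2\log^6(n/\delta)$. So, if $C_0$ is large enough, then $\rho_{t_0}(x_i)\le t_0\|a_i\|<\eta$.

Since $\eta\le C_1^l\eta\le1$, it follows by induction from (2.4) that every term $T'$ of depth at most $l$ satisfies $\rho_{t_l}(T'(x))<C_1^l\eta$. Thus $\rho_\lambda(T(x))<\tau$ and $\rho_\lambda(\Phi(x))<2\tau$.

If all the $x_i$ are zeros of $A$, then after rescaling we get $\rho_1(\Phi(x))=0$. The graph of $A$ is closed, so $\Phi(x)\in A^{-1}0$. □

We turn to the second ingredient. For $s>0$ and $t\in\mathbb R$, let
$$\phi_s(t)=\begin{cases}(|t|-s)_+\operatorname{sign}t,&p>2,\\ \min\{|t|,s\}\operatorname{sign}t,&p<2.\end{cases}$$
Given real numbers $y_0,y_1,\dots$, put $z_0^s=y_0$, $g_0^s=0$ and $D_0=0$. For $i\ge1$ define
$$g_i^s=y_i-z_{i-1}^s,\qquad z_i^s=z_{i-1}^s+\phi_s(g_i^s),$$
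$$\psi_i(y_0,\dots,y_i)=\int_0^\infty\phi_s(g_i^s)s^{p-3}\,ds,\qquad D_i(y_0,\dots,y_i)=\int_0^\infty g_i^s\phi_s(g_i^s)s^{p-3}\,ds\ge0.$$
For $p>2$, the sequence $z^s$ is the output of the play operator of hysteresis theory, and the $\psi_i$ are the increments of a Prandtl–Ishlinskii operator; see [4]. For $p<2$, the sequence $z^s$ follows $y$ with speed at most $s$.

Each $z_i^s$ lies in the convex hull of $y_0,\dots,y_i$. Hence the integrals converge and depend continuously on $y$, and
$$|\psi_i|\le C\max_{l\le i}|y_l|^{p-1},\qquad D_i\le C\max_{l\le i}|y_l|^p.\tag{2.5}$$
Since $\phi_s$ is nondecreasing and $1$-Lipschitz, $z_i^s$ is nondecreasing in each $y_l$. Thus $\psi_i$ is nondecreasing in $y_i$ and nonincreasing in its other variables. A change of the variable $s$ shows that $\psi_i(ay+b\mathbf 1)=j(a)\psi_i(y)$.

Consequently, for $\gamma>0$ the equation
$$\gamma\,\psi_i(\xi_0,\dots,\xi_{i-1},y)=j(\xi_i-y)\tag{2.6}$$
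has exactly one root $y$, and **this root is a mean of $\xi_0,\dots,\xi_i$**.

**Lemma 2.5.** *Let $y_0=0$.*

(i) *For all $n$, we have $\sum_{i=1}^ny_i\psi_i\ge\frac12\sum_{i=1}^nD_i$.*

(ii) *For $i\ge0$ and $h\ge1$,*
$$|y_{i+h}-y_i|^p\le\begin{cases}C(D_{i+1}+\dots+D_{i+h}),&p>2,\\ Ch^{p-1}(D_i+D_{i+h}),&p<2.\end{cases}$$

(iii) *For $i\ge0$ and $h\ge1$,*
$$|\psi_{i+1}+\dots+\psi_{i+h}|\le Ch^{(1-\sigma)/p}(D_i+\dots+D_{i+h})^{1/p'}.$$

*Proof.* Put $d_i=\phi_s(g_i^s)$. Since $d_i^2\le g_i^sd_i$,
$$y_id_i=\tfrac12\big((z_i^s)^2-(z_{i-1}^s)^2\big)+g_i^sd_i-\tfrac12d_i^2\ge\tfrac12\big((z_i^s)^2-(z_{i-1}^s)^2\big)+\tfrac12g_i^sd_i.$$
Summing over $i$ and then integrating gives (i).

For (ii) and (iii), write $b=|y_{i+h}-y_i|$, $Z(s)=|z_{i+h}^s-z_i^s|$ and $F_i=\psi_1+\dots+\psi_i$, with $F_0=0$. Then
$$|F_{i+h}-F_i|\le\int_0^\infty Z(s)s^{p-3}\,ds.$$

*The case $p>2$.* Let $D=D_{i+1}+\dots+D_{i+h}$. For every $l$ we have $|y_l-z_l^s|\le s$ and $g_l^s\phi_s(g_l^s)\ge s|\phi_s(g_l^s)|$. Hence $|Z(s)-b|\le2s$ and
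$$D\ge\int_0^\infty Z(s)s^{p-2}\,ds\ge\int_0^\infty(b-2s)_+s^{p-2}\,ds=cb^p.$$
This is (ii). For every $s_0>D^{1/p}$ it follows that
$$|F_{i+h}-F_i|\le\int_0^{s_0}(b+2s)s^{p-3}\,ds+\frac D{s_0}\le Cs_0^{p-1},$$
which proves (iii).

*The case $p<2$.* Let $D=D_i+D_{i+h}$ and $g(s)=\max\{|g_i^s|,|g_{i+h}^s|\}$. Since $|y_l-z_l^s|\le|g_l^s|$, we have
$$Z(s)\le sh,\qquad|Z(s)-b|\le2g(s),\qquad D\ge\int_0^\infty\min\{g^2,sg\}s^{p-3}\,ds.$$
If $s\le b/(3h)$, then $g(s)\ge b/3\ge s$. Integration over these $s$ gives $D\ge cb^ph^{1-p}$, which is (ii).

Let $s_0>(D/h)^{1/p}$, so that $b\le Chs_0$. For $s\ge s_0$ we have $g\le s_0+\min\{g^2,sg\}/s_0$. Therefore
$$|F_{i+h}-F_i|\le\int_0^{s_0}hs^{p-2}\,ds+\int_{s_0}^\infty(b+2s_0)s^{p-3}\,ds+\frac{2D}{s_0}\le Chs_0^{p-1}.$$
We have shown that, for all indices $l$ and $l'$,
$$|F_l-F_{l'}|\le C|l-l'|^{1/p}(D_l+D_{l'})^{1/p'}.\tag{2.7}$$

Now let $I_0=\{i,\dots,i+h\}$, $D^*=\sum_{l\in I_0}D_l$, and fix $l\in I_0$. Choose intervals of integers $I_0\supset I_1\supset\dots\supset I_M=\{l\}$ with $|I_{m+1}|=\lceil|I_m|/2\rceil$, stopping at the first singleton. Let $l_m$ be an index in $I_m$ at which $D_{l_m}$ is least. Then $D_{l_m}\le D^*/|I_m|$, and (2.7) gives
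$$|F_l-F_{l_0}|\le C\sum_{m<M}|I_m|^{1/p-1/p'}(D^*)^{1/p'}\le Ch^{(2-p)/p}(D^*)^{1/p'}.$$
The index $l_0$ can be chosen independently of $l$, so (iii) follows. □

## 3. Main results

We begin with the limits of Tikhonov paths, for which the test points can be chosen to be exact zeros.

**Theorem 3.1.** *Let $E=L^p(\Omega)$, $1<p<\infty$, $p\ne2$. Let $\{A_n\}$ be m-accretive operators on $E$ whose zero sets form an increasing or a decreasing sequence and have a common point $z$. Let $u\in E$ and $q_n=Q_{A_n}u$. Then*
$$V_{p^*}(\{q_n\})\le C\|u-z\|.$$
*If $p>2$, then the pointwise $p$-variation $\mathcal V_p$ of the sequence of functions $\{q_n\}$ satisfies $\|\mathcal V_p\|\le C\|u-z\|$. In particular, $\{q_n\}$ converges almost everywhere when $p>2$.*

*Proof.* We may assume that $z=0$. Let $v_1,\dots,v_n$ be members of $\{q_l\}$, with repetitions allowed, listed so that the corresponding zero sets $K_1,\dots,K_n$ increase. Put $v_0=0$.

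For $\gamma>0$, let $y$ be the pointwise root of (2.6) with $\xi_l=v_l$. By Lemma 2.4, $y\in K_i$. Lemma 2.1 then gives
$$\langle v_i-u,\psi_i(v_0,\dots,v_{i-1},y)\rangle=\gamma^{-1}\langle v_i-u,\mathcal J(v_i-y)\rangle\le0.$$
As $\gamma\to0$, (2.5) and (2.6) show that $y\to v_i$ pointwise. By dominated convergence,
$$\langle v_i-u,\psi_i(v_0,\dots,v_i)\rangle\le0.$$
Put $\mathcal D=\sum_{i=1}^n\int_\Omega D_i(v_0,\dots,v_i)$. By Lemma 2.5 (i) and (iii),
$$\tfrac12\mathcal D\le\sum_i\langle v_i,\psi_i\rangle\le\Big\langle u,\sum_i\psi_i\Big\rangle\le Cn^{(1-\sigma)/p}\|u\|\,\mathcal D^{1/p'}.$$
Thus
$$\mathcal D\le Cn^{1-\sigma}\|u\|^p.\tag{3.1}$$

Suppose that $p>2$, so that $\sigma=1$. Take for $v_1,\dots,v_n$ the elements $q_1,\dots,q_n$, in reverse order if necessary. By Lemma 2.5 (ii), the $p$th power of their pointwise $p$-variation is at most $C\sum_iD_i$. Hence (3.1) and monotone convergence give $\|\mathcal V_p\|\le C\|u\|$. Since $V_p(\{q_n\})\le\|\mathcal V_p\|$, this settles the case $p>2$.

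Suppose that $p<2$. Take a monotone sequence of indices $n_0,\dots,n_N$ along which the zero sets increase, and put $\Delta_l=\|q_{n_l}-q_{n_{l-1}}\|$. Given positive integers $m_1,\dots,m_N$, form the list $v$ from $N$ groups. The $l$th group consists of $m_l$ copies of $q_{n_{l-1}}$ followed by $m_l$ copies of $q_{n_l}$. Apply Lemma 2.5 (ii) to the $m_l$ pairs $(i,i+m_l)$ in this group. Summation and (3.1) give
$$\sum_lm_l^{2-p}\Delta_l^p\le C\Big(\sum_lm_l\Big)^{2-p}\|u\|^p.$$
By homogeneity and continuity, this holds for all real $m_l\ge0$. The choice $m_l=\Delta_l^{p'}$ gives $(\sum_l\Delta_l^{p'})^{p-1}\le C\|u\|^p$, as required. □

For the path (1.2), a translation and a rescaling allow us to assume that
$$0\in A^{-1}0,\qquad\|f0\|\le1-k.\tag{3.2}$$
Then $f$ and $J_\lambda^A$ map the closed unit ball into itself, so $\|v(\lambda)\|\le1$ and $\|fv(\lambda)\|\le1$. Moreover,
$$\lambda^{-1}(fv(\lambda)-v(\lambda))\in Av(\lambda).\tag{3.3}$$
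For $\mu<\lambda$, (3.3) gives $v(\lambda)=J^A_\mu\big(\frac\mu\lambda fv(\lambda)+(1-\frac\mu\lambda)v(\lambda)\big)$. Comparing this with $v(\mu)=J^A_\mu fv(\mu)$, we find
$$\|v(\lambda)-v(\mu)\|\le\frac2{1-k}\Big(1-\frac\mu\lambda\Big)\le\frac2{1-k}\log\frac\lambda\mu.\tag{3.4}$$

We first consider widely separated parameters.

**Proposition 3.2.** *There are $C_2=C_2(p)$, $\kappa=\kappa(p,k)>0$ and $B=B(p,k)$ with the following property. Let $A$ be m-accretive, let $f:E\to E$ be a $k$-contraction, and assume (3.2). If $n\ge2$ and*
$$\log(\lambda_{i-1}/\lambda_i)\ge L_n:=C_2n^2\log^6n\qquad(2\le i\le n),$$
*then*
$$\min_{2\le i\le n}\|v(\lambda_i)-v(\lambda_{i-1})\|\le Bn^{-1/\kappa}.$$
*For $k=0$ one can take $\kappa=p(1+\sigma)/\sigma^2$.*

*Proof.* Put $v_0=0$ and $v_i=v(\lambda_i)$, and regard $v=(v_1,\dots,v_n)$ as an element of $E^n$. We give $E^n$ the norm and pairing
$$|x|=\Big(\frac1n\sum_{i=1}^n\|x_i\|^p\Big)^{1/p},\qquad[x,x^*]=\frac1n\sum_{i=1}^n\langle x_i,x_i^*\rangle.$$
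It is again an $L^p$ space, and $f$ and $\mathcal J$ act on it coordinatewise. Write $x^-=(0,x_1,\dots,x_{n-1})$. If $h$ divides $n$, let $\mathcal S_h$ be the subspace of sequences that are constant on each of the $n/h$ consecutive blocks of length $h$.

Fix a real number $\ell\ge1$. Put $y_0=0$, and define $y_1,\dots,y_n\in E$ successively by the pointwise equations
$$\ell^\sigma\psi_i(y_0,\dots,y_i)=j(v_i-y_i).\tag{3.5}$$
By the remark following (2.6), $y_i$ is a mean of $v_0,\dots,v_i$. Define $G\geq0$ by
$$G^p=|v-y|^p+\tfrac12\ell^\sigma\mathcal D,\qquad\mathcal D=\frac1n\sum_{i=1}^n\int_\Omega D_i(y_0,\dots,y_i).$$

**Step 1.** We show that, for a suitable $C_2$,
$$[v-fv,\mathcal J(v-y^-)]\le1/n.\tag{3.6}$$

Fix $i$, and let $\delta=n^{-C_3}$, where $C_3=C_3(p)\geq1$ is specified below. By (3.2) and (3.3), each $v_l$ with $l<i$ has an $a_l\in Av_l$ such that $\lambda_i\|a_l\|\le2e^{-L_n}$. After adding dummy variables, $y_{i-1}$ is a mean of $n$ such points. If $C_2$ is large enough in terms of $C_0$ and $C_3$, Lemma 2.4 yields $(w,a)\in A$ with
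$$\|y_{i-1}-w\|+\lambda_i\|a\|<\delta.$$
By accretivity and (3.3),
$$\langle v_i-fv_i,\mathcal J(v_i-w)\rangle\le\delta\|v_i-w\|^{p-1}.$$
Since $\|y_{i-1}\|\le n$, inequality (2.1) now gives
$$\langle v_i-fv_i,\mathcal J(v_i-y_{i-1})\rangle\le Cn^{p-1}\delta^\sigma.$$
Choose $C_3$ so that the right side is at most $1/n$ for all $n\ge2$. This proves (3.6).

**Step 2.** We estimate $y$ in terms of $G$. Lemma 2.5 (ii) gives $|y-y^-|^p\le C\mathcal D$. For a block $I$ of length $h$, with average $\bar y_I$, it also gives the pointwise bound
$$\sum_{i\in I}|y_i-\bar y_I|^p\le\frac1h\sum_{i,l\in I}|y_i-y_l|^p\le Ch^\sigma\sum_{i\in I}D_i.$$
Hence
$$|y-y^-|\le C\ell^{-\sigma/p}G,\qquad\operatorname{dist}(y,\mathcal S_h)\le C(h/\ell)^{\sigma/p}G.\tag{3.7}$$
For $x\in\mathcal S_h$, we use (3.5), Lemma 2.5 (iii) on each block, and Hölder's inequality. The result is
$$[x,\mathcal J(v-y)]\le C\ell^\sigma h^{-\sigma/p}|x|\,\mathcal D^{1/p'}\le C(\ell/h)^{\sigma/p}|x|\,G^{p-1}.\tag{3.8}$$

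By (3.5) and Lemma 2.5 (i), we have $[y,\mathcal J(v-y)]\ge\frac12\ell^\sigma\mathcal D$. Therefore
$$G^p\le[v,\mathcal J(v-y)]=[v-fv,\mathcal J(v-y)]+[fv,\mathcal J(v-y)].$$
In the first term on the right we replace $y$ by $y^-$, and estimate the error by (2.1) and (3.7). Together with (3.6), this yields
$$G^p\le\frac1n+C\ell^{-\sigma^2/p}G^{p-1}+[fv,\mathcal J(v-y)].\tag{3.9}$$
We shall use the fact that $G^p\le a+bG^{p-1}$, with $a,b\geq0$, implies $G\le a^{1/p}+b$.

**Step 3.** Let $k=0$. Then $fv\in\mathcal S_n$, and (3.8) and (3.9) give
$$G\le n^{-1/p}+C\ell^{-\sigma^2/p}+C(\ell/n)^{\sigma/p}.$$
With $\ell=n^{1/(1+\sigma)}$ we get $G\le Cn^{-1/\kappa}$, where $\kappa=p(1+\sigma)/\sigma^2$. The assertion follows from
$$|v-v^-|\le2|v-y|+|y-y^-|\le CG.$$

**Step 4.** Let $0<k<1$, and let $\Lambda=\Lambda(p,k)$ be a large even integer, to be fixed below. It suffices to treat $n=\Lambda^M$ with $M\ge2$ even. Indeed, the case $n<\Lambda^2$ is covered by enlarging $B$, and otherwise we can shorten the sequence by a factor of at most $\Lambda^2$.

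For $0\le m\le M$, let $c^m$ be the point of $\mathcal S_{\Lambda^m}$ nearest to $v$, and put $\omega_m=|v-c^m|$. Put also $\omega_{M+1}=1$. The sequence $\{\omega_m\}$ is nondecreasing. For $m<M$, write
$$fv=(fv-fc^{m+1})+\sum_{l=m+1}^{M-1}(fc^l-fc^{l+1})+fc^M.$$
The first term has norm at most $k\omega_{m+1}$. The term with index $l$ belongs to $\mathcal S_{\Lambda^l}$ and has norm at most $2\omega_{l+1}$. The last term belongs to $\mathcal S_n$ and has norm at most $2=2\omega_{M+1}$.

Take $\ell=\Lambda^{m+1/2}$ and put $\gamma=\Lambda^{-\sigma/(2p)}$. By (3.7), $\omega_m\le(1+C\gamma)G$. Insert the decomposition in (3.9), and use (3.8) and $n^{-1/p}\le\Lambda^{-m\sigma^2/p}$. We obtain
$$\omega_m\le(1+C\gamma)\Big(k\omega_{m+1}+C\sum_{l=m+1}^M\gamma^{2(l-m)-1}\omega_{l+1}+C\Lambda^{-m\sigma^2/p}\Big),\tag{3.10}$$
where $C$ does not depend on $\Lambda$.

Let $\vartheta=(1+k)/2$. Fix $\Lambda$ so large that $\Lambda^{-\sigma^2/p}\le\vartheta$ and
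$$\chi:=(1+C\gamma)\Big(\frac k\vartheta+C\sum_{l=1}^\infty\gamma^{2l-1}\vartheta^{-l-1}\Big)<1.$$
Put $W=\max\{\omega_m\vartheta^{m-M}:M/2\le m\le M+1\}$. For $M/2\le m<M$, (3.10) gives
$$\omega_m\vartheta^{m-M}\le\chi W+C\vartheta^{2m-M}\le\chi W+C.$$
For $m=M$ and $m=M+1$ the left side is at most $1$. Hence $W$ is bounded by a constant depending only on $p$ and $k$, and
$$\omega_1\le\omega_{M/2}\le W\vartheta^{M/2}=Wn^{-1/\kappa},\qquad\kappa=\frac{2\log\Lambda}{\log(1/\vartheta)}.$$
Since $\Lambda$ is even, the indices $2i-1$ and $2i$ always lie in the same block of length $\Lambda$. Thus $\min_{2\le i\le n}\|v_i-v_{i-1}\|\le2\omega_1$, and the proof is finished. □

We can now prove the main theorem.

**Theorem 3.3.** *Let $E=L^p(\Omega)$, $1<p<\infty$, $p\ne2$, and let $0\le k<1$. There is a finite $\nu_0=\nu_0(p,k)>1$ with the following property. If $A$ is m-accretive on $E$, $z\in A^{-1}0$, and $f:E\to E$ is a $k$-contraction, then the path (1.2) satisfies*
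$$V_\nu(v)\le C(p,k,\nu)\|fz-z\|\quad\text{for all }\nu>\nu_0.$$
*For constant $f$ one can take $\nu_0=6p+1$ if $p>2$, and $\nu_0=3(p')^2+1$ if $p<2$.*

*Proof.* If $fz=z$, the path is constant. Otherwise we normalize so that $z=0$ and $\|f0\|=1-k$. Let $0<\varepsilon\le2$, let $n\ge2$ be the least integer with $Bn^{-1/\kappa}<\varepsilon/2$, and put
$$h=1+\Big\lceil\frac{2L_n}{(1-k)\varepsilon}\Big\rceil.$$

We claim that $N_\varepsilon(v)<nh$. If not, there are $nh$ successive intervals $[t_i,t_i']$ with $\|v(t_i')-v(t_i)\|\ge\varepsilon$. By (3.4), $\log(t_i'/t_i)\ge(1-k)\varepsilon/2$. Keep every $h$th interval. We are left with $n$ intervals whose mutual distances on the logarithmic scale are at least $L_n$.

Go through these intervals from right to left, and choose an endpoint $\lambda_i$ of each. By the triangle inequality, the choice can be made so that $\|v(\lambda_i)-v(\lambda_{i-1})\|\ge\varepsilon/2$ for all $i\geq2$. This contradicts Proposition 3.2 and proves the claim. Therefore
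$$N_\varepsilon(v)\le C(p,k)\,\varepsilon^{-3\kappa-1}\log^6(4/\varepsilon).$$

All increments of $v$ have norm at most $2$. Grouping them by dyadic size gives
$$V_\nu(v)^\nu\le\sum_{l=0}^\infty2^{(1-l)\nu}N_{2^{-l}}(v).\tag{3.11}$$
The series converges for $\nu>\nu_0:=3\kappa+1$. For $k=0$, we have $\kappa=2p$ if $p>2$ and $\kappa=(p')^2$ if $p<2$. □

**Corollary 3.4.** *Let $E$, $A$, $z$, $f$ and $\nu$ be as in Theorem 3.3. Let $\{x_n\}$ be generated by (1.1) with $r_n=r>0$ and $\alpha_n=n^{-a}$, where $0<a<1$. Then*
$$V_\nu(\{x_n\})\le C(p,k,\nu,a)\big(\|x_1-z\|+\|fz-z\|\big).$$

*Proof.* In this proof the constants may depend on $p,k,\nu,a$. We may assume (3.2) and $\|x_1\|\le1$. Then $\|x_n\|\le1$ for all $n$.

The $n$th step of (1.1) is a contraction with constant $1-(1-k)\alpha_n$ and fixed point $w_n=v(r/\alpha_n)$. By (3.4), $\|w_{n+1}-w_n\|\le C/n$. Hence
$$\|x_{n+1}-w_{n+1}\|\le(1-(1-k)\alpha_n)\|x_n-w_n\|+C/n,$$
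$$\|x_{n+2}-x_{n+1}\|\le(1-(1-k)\alpha_{n+1})\|x_{n+1}-x_n\|+2(\alpha_n-\alpha_{n+1}).$$

If $0<g\le1$, $0\le b_n\le2$ and $b_{n+1}\le(1-cn^{-a})b_n+Cn^{-a-g}$, then $b_n\le C'n^{-g}$. This follows by induction, because $(n+1)^{-g}\ge n^{-g}(1-cn^{-a}/2)$ for large $n$. We apply it with $g=1-a$ and with $g=1$. It shows that $d_n=x_n-w_n$ satisfies
$$\|d_n\|\le Cn^{a-1},\qquad\|d_{n+1}-d_n\|\le C/n.$$

Every $\varepsilon$-fluctuation of $\{d_n\}$ therefore starts at an index not exceeding $(2C/\varepsilon)^{1/(1-a)}$. Summing the increments up to this index gives $N_\varepsilon(\{d_n\})\le C\varepsilon^{-1}\log(4/\varepsilon)$ for $0<\varepsilon\le2$. As in (3.11), $V_\nu(\{d_n\})\le C$. Since $r/\alpha_n$ increases, Theorem 3.3 bounds $V_\nu(\{w_n\})$, and the result follows. □

The last theorem shows that $p^*$ is optimal in Theorem 3.1 and is a lower bound for the exponent in Theorem 3.3.

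**Theorem 3.5.** *Let $1<p<\infty$ and $p\ne2$.*

(i) *There are $u\in\ell^p$ and Lipschitz m-accretive operators $A,A_1,A_2,\dots$ on $\ell^p$, all vanishing at $0$, such that the sets $A_n^{-1}0$ decrease and*
$$V_\nu(\lambda\mapsto J_\lambda^Au)=V_\nu(\{Q_{A_n}u\})=\infty\quad\text{for all }1\le\nu<p^*.$$

(ii) *If $p<2$, then on a suitable $L^p$ space a sequence $\{q_n\}$ as in Theorem 3.1 diverges on a set of positive measure.*

*Proof.* **Step 1.** Let $p>2$, and take $u\in\ell^p$ that lies in no $\ell^\nu$ with $\nu<p$. Let $A_n$ be the projection onto the first $n$ coordinates. Then $\|Q_{A_n}u-Q_{A_{n-1}}u\|=|u_n|$. Let $(Ax)_n=4^{-n}x_n$. Between $\lambda=4^{n-1}$ and $\lambda=4^n$, the $n$th coordinate of $J_\lambda^Au$ changes by $\frac3{10}|u_n|$. This proves (i) for $p>2$.

**Step 2.** Let $p<2$, and consider the $L^p$ space $\mathbb R\oplus_pL^p(\Omega)$, with elements $x=(s,g)$. Suppose that we are given sets $S_i\subset\Omega$ of finite positive measure $|S_i|$ and numbers $\gamma_i>0$ such that
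$$s_i:=\sum_{l\ge i}(2\gamma_l^p|S_l|)^{1/(p-1)}\le\frac12\quad\text{for all }i.\tag{3.12}$$
Put $u=(1,0)$ and $q_i=(s_i,\gamma_i1_{S_i})$. We construct operators $A_n$ with decreasing zero sets and $Q_{A_n}u=q_n$.

Define $b_i>0$ by $b_i^{p-1}=(1-s_i)/(\gamma_i|S_i|)$, and let
$$h_i(x)=1_{S_i}\big(b_i(s-s_i)-(g-\gamma_i)\big)_+,\qquad B_ix=\Big(b_i^{p-1}\int_\Omega h_i(x),\ -h_i(x)\Big).$$
For $x'=(s',g')$ we have
$$\langle B_ix-B_ix',\mathcal J(x-x')\rangle=\int_{S_i}\big(h_i(x)-h_i(x')\big)\big(j(b_i(s-s'))-j(g-g')\big)\ge0,\tag{3.13}$$
with equality only if $h_i(x)=h_i(x')$. By (3.12), $b_i(s_i-s_{i+1})\ge\gamma_i$. Hence $h_i(0)=0$, and $h_i(q_l)=0$ for all $l\ge i$.

For arbitrary $c_i>0$, the operator $A_n=\sum_{i\le n}c_iB_i$ is accretive, Lipschitz and everywhere defined, and so it is m-accretive. By (3.13) with $x'=0$, its zero set is $\{x:h_1(x)=\dots=h_n(x)=0\}$. This set contains $q_n$, and each of its points $x$ satisfies
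$$\langle u-q_n,\mathcal J(x-q_n)\rangle=\gamma_n\int_{S_n}\big(j(b_n(s-s_n))-j(g-\gamma_n)\big)\le0.$$
Thus $Q_{A_n}u=q_n$ by Lemma 2.1.

**Step 3.** Let $\Omega=[0,1)$ and $\gamma_i=1$, and let the $S_i$ be consecutive intervals modulo $1$ of lengths $c/i$. Since $1/(p-1)>1$, condition (3.12) holds for small $c$. Every point of $\Omega$ lies in infinitely many $S_i$ and outside infinitely many. This proves (ii).

**Step 4.** Let $\Omega=S_i$ be a single point of mass $1$, and put
$$\gamma_{2i-1}=\frac{c\,i^{-1/p'}}{\log(i+1)},\qquad\gamma_{2i}=2\gamma_{2i-1}.$$
Then (3.12) holds for small $c$, and $V_\nu(\{q_n\})=\infty$ for all $\nu<p'$.

Choose the coefficients recursively, starting from $c_1=1$ and $\lambda_0=1$. Given $c_1,\dots,c_n$, take $\lambda_n>\lambda_{n-1}$ with $\|J^{A_n}_{\lambda_n}u-q_n\|\le2^{-n}$. Then take $c_{n+1}>0$ with $\lambda_nc_{n+1}\operatorname{Lip}(B_{n+1})\le2^{-n-1}$.

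The operator $A=\sum_ic_iB_i$ is Lipschitz and m-accretive, and $\lambda_n\operatorname{Lip}(A-A_n)\le2^{-n}$. The point $x=J^A_{\lambda_n}u$ satisfies $\|x\|\le1$ and
$$x=J^{A_n}_{\lambda_n}\big(u-\lambda_n(A-A_n)x\big).$$
Hence $\|J^A_{\lambda_n}u-q_n\|\le2^{1-n}$, and the path has infinite $\nu$-variation for all $\nu<p'$. Letting these operators act on the first two coordinates of $\ell^p$ proves (i) for $p<2$. □

**Remark 3.6.**

(1) For m-accretive operators on $\ell^p$, $p\neq2$, and contractions of the whole space, Theorem 3.3 strengthens the convergence in Theorem 3.1 of Jung [9] to a variation bound that is uniform in the operator. It also covers $L^p[0,1]$, whose duality mapping is not weakly continuous. Lemma 2.4 uses resolvents defined on all of $E$, and we do not treat the weaker range condition of [9].

(2) Theorem 3.3 does not extend to all the spaces of [9]. Let $X$ be the $\ell^2$-sum of the spaces $(\mathbb R^{2^m},\|\cdot\|_m)$, $m\ge2$. This space is reflexive. Its normalized duality mapping is bounded and acts continuously on each finite-dimensional block, so it is weakly sequentially continuous. Let all the coordinates of $u$ in the $m$th block be $1/m$; then $u\in X$. For the diagonal operator $A$ of Step 1 above, the Tikhonov path has at least $2^m$ fluctuations of size $3/(10m)$. Its $\nu$-variation is therefore infinite for every $\nu$.

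(3) In the setting of Theorem 3.3, among any $N_\varepsilon(v)+1$ successive parameter intervals there is one on which all values of $v$ are within $\varepsilon$ of each other. Along monotone parameter sequences, a rate of metastability is thus obtained by iterating the counterfunction only polynomially many times in $1/\varepsilon$. The rates of [11, 12, 19] apply in more general spaces but are not of this form. The idea of freezing the argument of $f$, used in Step 4 of Proposition 3.2, comes from Suzuki [20].

(4) Every nonexpansive retract of $E$ is the zero set of an m-accretive operator $I-R$, where $R$ is the retraction. So Theorem 3.1 applies to all nested nonexpansive retracts with a common point. For conditional expectations, its pointwise part is a case of Lépingle's inequality [14]. The norm variation exponent for martingales in $L^p$ is $\max\{p,2\}$ (see [15]). Theorem 3.5 shows that, for $p<2$, nonlinear retractions require the larger exponent $p'$ and lose almost everywhere convergence.

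(5) Sets closed under barycenters were studied by Beauzamy and Maurey [3], and nonexpansive retracts of $\ell^p$ spaces by Davis and Enflo [5]. The last assertion of Lemma 2.4 and the tangent half-space argument in Lemma 2.2 are close to that work. Theorem 3.3 needs, in addition, the depth bound of Lemma 2.3 and its application to approximate zeros. Estimates with a power saving, like that of Proposition 3.2, are known for nested Galerkin approximations under the name of relaxed quasi-orthogonality [6, 7].
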